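# Tight Regret Bounds for Distributed Booking Limits under Periodic Re-Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jasin and Kumar (2013) proved that re-solved LP booking limits lose $\Omega(\sqrt k)$ revenue in a single-leg problem of scale $k$. As a remedy they proposed, without analysis, the *distributed booking limit control*, which releases a prorated share of the LP allocation in each period. We determine how far this remedy goes under periodic re-solving. We treat every network whose LP has a unique nondegenerate solution in which some fully served product uses a binding resource. If the share is rounded down, the regret at the best re-solving frequency is $\Theta((\log k)^{1/4})$. Every quota rule whose conditional mean is at most the share has regret $\Omega(\sqrt{\log\log k})$ at every frequency, and unbiased randomized rounding attains this order. If the share is rounded up, every sufficiently long fixed period gives bounded regret. We also identify, with exact constants, the period lengths below which rounding down and unbiased rounding incur polynomial regret.

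*Subject classifications:* revenue management; booking limits; reoptimization; regret lower bounds.

## 1. Introduction

A seller holds fixed stocks of several resources and receives Poisson requests for products with fixed prices. Many admission heuristics solve the deterministic linear program (DLP), in which demand is replaced by its mean, and re-solve it as sales accumulate. Their performance depends on how the solution is used. Static booking limits have regret $O(\sqrt k)$ in a problem of scale $k$ (Cooper 2002). Admission probabilities give $o(\sqrt k)$ with one re-solve (Reiman and Wang 2008), and $O(1)$ with frequent re-solving under nondegeneracy (Jasin and Kumar 2012). In contrast, no schedule or nesting brings traditional booking limits below order $\sqrt k$ on a single leg (Jasin and Kumar 2013).

Jasin and Kumar (2013, §6) therefore introduced the distributed booking limit control (DBLC). With $r$ periods left, it offers only a fraction $1/r$ of the LP allocation, rounded down (DBLC-D) or up (DBLC-U). In their simulations both variants can beat traditional booking limits, but DBLC-D deteriorates sharply and irregularly as re-solving becomes frequent. They prove no bound for either variant.

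Later work obtains bounded regret with other controls, even under degeneracy (Arlotto and Gurvich 2019, Bumpensanti and Wang 2020, Vera and Banerjee 2021), and with few or no LP solves (Li, Wang, and Zhang 2024, Li and Zhang 2026). These controls randomize or recompute the decision at each arrival. Their analyses do not cover quotas that stay fixed for a period, and we know of no regret analysis of DBLC.

How much can distributing the limits achieve? We answer this question for periodic re-solving in nondegenerate networks, under the two assumptions of §2. The horizon has length $k$, and $\kappa$ and $\theta$ are explicit constants of the instance.

| Quota | Regret at the best frequency | A period length attaining it |
|---|---|---|
| Share rounded down | $\Theta((\log k)^{1/4})$ | just above $\sqrt{(\log k)/\kappa}$ |
| Best rule with mean at most the share | $\Theta(\sqrt{\log\log k})$ | just above $(\log\log k)/\theta$ |
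| Share rounded up | $O(1)$ | any large constant |

The first two rows are our main results. They show that a periodic DBLC can have bounded regret only by offering more than the LP share. Removing the rounding bias is not enough.

As in Jasin and Kumar (2012), we follow the re-solved LP until its initial basis fails. We also use a standard dual decomposition of regret (see Chen, Li, and Ye 2024). The new difficulty is that the LP shares, which are martingales under probabilistic control, acquire a drift under DBLC. This drift can be discontinuous, and it can be exponentially small in the period length while still causing linear regret.

Sections 2 and 3 give the model and the controls. Sections 4 and 5 state the network results, and §6 refines them for a single leg. Section 7 compares the theory with the published simulations, and §8 concludes. All proofs are in the companion following the references.

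## 2. Model and Assumptions

### 2.1. Model

There are $d$ resources and $n$ products. Product $j$ earns $f_j>0$, consumes the column $A_j$ of a nonnegative matrix $A$, and is requested according to an independent Poisson process of rate $\lambda_j>0$. At scale $k$, the capacity vector is $kC>0$ and the horizon has length $k$. This is the scaling of Jasin and Kumar (2013) with a different unit of time.

### 2.2. The Deterministic Problem

Write
$$\mathrm{DLP}[C,\lambda]:\qquad \max\{f'y:\ Ay\le C,\ 0\le y\le\lambda\}.$$
An optimal solution $Y$ divides the products into the *full* ones $J_\lambda=\{j:Y_j=\lambda_j\}$, the *fractional* ones $J_y=\{j:0<Y_j<\lambda_j\}$, and $J_0=\{j:Y_j=0\}$. Two assumptions hold throughout.

**Assumption 1.** The solution $Y$ is unique and nondegenerate. That is, the columns $A_j$, $j\in J_y$, and the unit vectors of the nonbinding resources form an invertible $d\times d$ matrix $G$.

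**Assumption 2.** Some full product uses a binding resource.

The single-leg model of Jasin and Kumar (2013) satisfies both when $n\ge2$.

### 2.3. Re-Solving and Regret

The horizon is divided into $N$ periods of length $h=k/N$, and we put $\mu_j=\lambda_jh$. Periods are numbered backward. *Time $r$* is the moment at which $r$ periods remain, and *period $r$* runs from time $r$ to time $r-1$.

Let $P_j(r)$ be the demand in period $r$, and let $C(r)$ be the capacity at time $r$. At that time the seller computes an optimal solution $Y(r)$ of $\mathrm{DLP}[C(r),r\mu]$. The history up to and including this computation is $\mathcal F_r$.

Let $\Lambda$ be total demand and $R_H$ the value of $\mathrm{DLP}[kC,\Lambda]$. A control with revenue $R$ has regret $\mathrm{Reg}=\mathbf E[R_H-R]$.

The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the instance and on parameters declared fixed, but not otherwise on $N$, $h$, or the quota rule.

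## 3. Control Definitions

We call $Y_j(r)/r$ the *share* of product $j$.

**Distributed booking limit control.** For $r=N,\dots,1$:

*Step 1.* Compute $Y(r)$ and choose an integer quota $Q_j(r)\ge0$ for each $j\in J_y\cup J_0$.

*Step 2.* During period $r$, subject to capacity, accept all requests for products in $J_\lambda$. Accept requests for any other product $j$ until $Q_j(r)$ have been accepted.

DBLC-D rounds the share down and DBLC-U rounds it up. We add DBLC-R, which rounds it at random to an adjacent integer, preserving its mean. A general quota rule may use the whole history and may randomize.

**Definition 1.** A quota rule is *conservative* if $\mathbf E[Q_j(r)\mid\mathcal F_r]\le Y_j(r)/r$ for all $j\in J_y\cup J_0$ and all $r$.

DBLC-D and DBLC-R are conservative. Jasin and Kumar write $J_y\cup J_0$ without a time argument. We read these as the initial sets, which fits their simulations. Remark 1 covers sets that are recomputed at every re-solve.

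## 4. Analysis of Conservative Quotas

Let $I(x)=x\log x-x+1$ and $\rho_j=Y_j/\lambda_j$. Define the positive constants
$$\theta=\min_{j\in J_y}\lambda_jI(\rho_j),\qquad \kappa=\min_{j\in J_y}\lambda_j^2\int_{\rho_j}^1I(x)\,dx .$$

**Theorem 1.**

1. *Fix $h_1>0$. For all sufficiently large $k$, every conservative rule with $h\le h_1$ has $\mathrm{Reg}\ge ck$.*
2. *Fix $\gamma\in(0,\theta)$. There is an $h_0$ such that, for all $h\ge h_0$ and $N\ge1$, every conservative rule has*
$$\mathrm{Reg}\ge c\Big(\sqrt h+k\exp\big(-e^{(\theta+\gamma)h}\big)\Big),$$
*while DBLC-R has*
$$\mathrm{Reg}\le K\Big(\sqrt h+k\exp\big(-e^{(\theta-\gamma)h}\big)\Big).$$

The transition is sharp. Suppose $h\sim t(\log\log k)/\theta$. For $0<t<1$, every conservative rule loses $k^{1-o(1)}$. For $t>1$, DBLC-R loses $\Theta(\sqrt{\log\log k})$.

The term $\sqrt h$ is the cost of the last period, whose demand fluctuation cannot be corrected. To see where the other term comes from, let $P_j$ be Poisson with mean $\mu_j$ and put
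$$g_j(x)=\mathbf E\min(P_j,x),\qquad \varepsilon_j(x)=x-g_j(x)=\mathbf E(x-P_j)^+ .$$
When capacity does not interfere, a share $x\in[0,\mu_j]$ exceeds the expected sales of the period by
$$b_j(x)=\begin{cases}x-\lfloor x\rfloor+\varepsilon_j(\lfloor x\rfloor)&\text{under DBLC-D},\\ \varepsilon_j(x)&\text{under DBLC-R},\\ x-\lceil x\rceil+\varepsilon_j(\lceil x\rceil)&\text{under DBLC-U}.\end{cases}\tag{1}$$
Re-solving spreads this excess over the remaining periods. The share therefore moves at speed about $b_j$ in the logarithmic time $\log(N/r)$. Under a conservative rule it drifts upward, and once it reaches $\mu_j$ the lost sales cannot be recovered. The period must be long enough for this climb to take logarithmic time about $\log k$.

Rounding down speeds up the climb. Passing from $m$ to $m+1$ now takes logarithmic time only $\log(1+1/\varepsilon_j(m))$, and these times add up to about $\kappa h^2$ for the fastest product.

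**Theorem 2.** *Fix $\gamma\in(0,\kappa)$. There is an $h_0$ such that, for all $h\ge h_0$ and $N\ge1$, DBLC-D satisfies*
$$c\big(\sqrt h+ke^{-(\kappa+\gamma)h^2}\big)\le\mathrm{Reg}\le K\big(\sqrt h+ke^{-(\kappa-\gamma)h^2}\big).$$

Thus, if $h\sim t\sqrt{(\log k)/\kappa}$, the regret is $k^{1-t^2+o(1)}$ for $0<t<1$ and $\Theta((\log k)^{1/4})$ for $t>1$.

## 5. Analysis of Rounding Up

Consider DBLC-U in a range where $\varepsilon_j$ is small. The drift (1) is positive just below each integer and negative just above it, so the share is held near an integer. A similar attraction to thresholds underlies the budget-ratio policy of Arlotto and Gurvich (2019). Here it arises from the rounding itself.

**Theorem 3.** *There is an $h_0$ such that, for all $h\ge h_0$ and $N\ge1$, DBLC-U satisfies $c\sqrt h\le\mathrm{Reg}\le K\sqrt h$.*

Optimizing over the frequency gives the table of §1.

**Corollary 1.** *As $k\to\infty$, the infimum of the regret over $N$ is*

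1. *$\Theta((\log k)^{1/4})$ for DBLC-D;*
2. *$\Theta(\sqrt{\log\log k})$ for DBLC-R, and also when the infimum extends over all conservative rules;*
3. *$O(1)$ for DBLC-U.*

**Remark 1.** Suppose instead that quotas apply in period $r$ to exactly those products with $Y_j(r)<r\mu_j$. All upper bounds in Theorems 1–3 remain valid. The lower bounds remain valid with each term containing $k$ replaced by its square root. In particular, Corollary 1 and both critical period lengths are unchanged.

## 6. Fixed Periods on a Single Leg

Now let $d=1$ and $J_0=\varnothing$, as in Jasin and Kumar (2013). There is one fractional product, whose subscript we drop. Its initial share is $x_0=hY$. Let $m^*\ge1$ be the largest integer with $\varepsilon(m^*)<1$.

**Theorem 4.** *Consider this single-leg model with $h>0$ fixed and $N\to\infty$.*

1. *Under DBLC-D and DBLC-R,*
$$\frac{\mathrm{Reg}}N\to f\,b(\mu)\exp\Big(-\int_{x_0}^{\mu}\frac{dx}{b(x)}\Big)>0.$$
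*The same holds under DBLC-U if $x_0>g(m^*)$ and $\varepsilon(m^*+1)\ne1$.*
2. *DBLC-U has regret $O(1)$ if $g(1)<x_0<g(m^*)$.*
3. *DBLC-U has regret $\Omega(\sqrt k)$ if $x_0<g(1)$.*

So the condition $h\ge h_0$ in Theorem 3 cannot be dropped. The interval in part 2 is nonempty exactly when $e^\mu>2+\mu$, that is, when $\mu$ exceeds about $1.146$. For DBLC-D, the limit in part 1 equals
$$f\,\big(x_0-\lfloor x_0\rfloor+\varepsilon(\lfloor x_0\rfloor)\big)\prod_{m=\lfloor x_0\rfloor}^{\lfloor\mu\rfloor-1}\frac{\varepsilon(m+1)}{1+\varepsilon(m)}.\tag{2}$$

## 7. Numerical Comparison

The network simulated by Jasin and Kumar (2013, Table 3) has $k=200$ and six fractional products. Each has $\lambda_j=1$ and $Y_j=1/2$, and their prices sum to 1,550. Below we multiply (2) by $N$ and sum over these products. Since Theorem 4 is an asymptotic single-leg result, this is only a consistency check.

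| $N$ | 60 | 80 | 100 | 120 | 160 | 200 | 300 |
|---|---|---|---|---|---|---|---|
| From (2) | 5,475 | 14,057 | 10,002 | 29,276 | 44,408 | 57,021 | 155,000 |
| Reported DBLC-D loss | 8,623 | 15,870 | 12,296 | 32,402 | 46,215 | 56,595 | 154,950 |

The formula has no fitted parameter. It reproduces the dip at $N=100$, where the initial share is an integer and so starts its climb slowly.

## 8. Concluding Remarks

Distributing booking limits does overcome the $\sqrt k$ barrier. Under periodic re-solving, however, the attainable order depends on a choice worth at most one sale per product and period. Our lower bounds use the fact that the last period is as long as the early ones, and we do not claim them for schedules whose intervals shrink toward the deadline. Degenerate LPs and the boundary cases of Theorem 4 are also not covered.

---

# Companion: Proofs

Throughout, $|\cdot|$ is the maximum norm and $\max\varnothing=0$. "Large $h$" means $h\ge h_0$ for a suitable constant $h_0$.

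The function $g_j$ is concave, increasing, and linear between integers, which gives (1). The function $\varepsilon_j$ is increasing, and
$$\varepsilon_j(x)\ge xe^{-\mu_j},\qquad c\min(h,\sqrt h)\le\varepsilon_j(\mu_j)\le\sqrt{\mu_j}.$$
For fixed $a>0$ and large $h$, uniformly in $ah\le x\le\mu_j$,
$$\log\varepsilon_j(x)=-\mu_jI(x/\mu_j)+O(\log h).\tag{3}$$
To see this, note that $\Pr(P_j=\lfloor x\rfloor-1)\le\varepsilon_j(x)\le x\Pr(P_j\le x)$. Apply Stirling's formula on the left and Chernoff's bound on the right.

## EC.1. Regret as Waste

By Assumption 1 and strict complementarity, there is a dual solution $p$ that is positive exactly on the binding resources. Moreover, $\bar f_j=f_j-p'A_j$ is positive on $J_\lambda$, zero on $J_y$, and negative on $J_0$.

If $Z$ is the vector of total sales, then $R=kp'C+\sum_{J_\lambda}\bar f_j\Lambda_j-W$, where the *waste*
$$W=p'C(0)+\sum_{j\in J_\lambda}\bar f_j(\Lambda_j-Z_j)+\sum_{j\in J_0}|\bar f_j|Z_j$$
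is a sum of nonnegative terms. The same identity holds for the hindsight solution. Its waste is at most $K(k+|\Lambda|)$. Its waste is zero when $|\Lambda-k\lambda|\le ck$, because the initial basis is then feasible. Poisson tail bounds give
$$\mathbf EW-Ke^{-ck}\le\mathrm{Reg}\le\mathbf EW.\tag{4}$$

Define
$$\hat X(r)=G^{-1}\Big(C(r)-r\sum_{j\in J_\lambda}\mu_jA_j\Big),\qquad \xi(r)=G^{-1}\sum_{j\in J_\lambda}(P_j(r)-\mu_j)A_j .$$
These vectors have one coordinate for each $j\in J_y$ and one *slack* coordinate for each nonbinding resource. We have $\hat X(N)=kx^*$, where $x^*>0$ and $x_j^*=Y_j$ for $j\in J_y$. Put
$$\mathcal B=\{u\in\mathbb R^d:\ u>0,\ \ u_j<\mu_j\text{ for }j\in J_y\}.$$
If $\hat X(r)/r\in\mathcal B$, complementary slackness with $p$ shows that $Y(r)$ is unique. It equals $r\mu_j$ on $J_\lambda$, $\hat X_j(r)$ on $J_y$, and $0$ on $J_0$.

Let $Z_j[r]$ be the sales of $j$ in the last $r$ periods. On every path, for all $j\in J_y$ and all $r$,
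$$\Big|\hat X_j(r)-Z_j[r]-\sum_{s\le r}\xi_j(s)\Big|\le KW.\tag{5}$$
Indeed, the expression inside the bars is $\hat X_j(0)$ plus a fixed linear combination of rejections in $J_\lambda$ and sales in $J_0$. In turn, $\hat X_j(0)$ is a fixed linear combination of the leftovers of binding resources.

Let $W_1\le W$ consist of $p'C(0)$ and the waste from rejections and sales in period 1.

**Lemma 1.** *(a) For large $h$, every conservative rule and DBLC-U satisfy $\mathbf EW\ge c\sqrt h$.*

*(b) For $h\ge1$, DBLC-D, -R, and -U satisfy $\mathbf E[W_1\mid\mathcal F_1]\le K\sqrt h$ on $\{\hat X(1)\in\mathcal B\}$.*

*Proof.* Condition on $\mathcal F_1$. Put $z_j=P_j(1)$ on $J_\lambda$ and $z_j=\min(P_j(1),Q_j(1))$ elsewhere, so that $Z[1]\le z$.

(a) The vector $\mathbf EZ[1]$ is feasible for $\mathrm{DLP}[C(1),\mu]$. Hence
$$\mathbf EW_1\ge p'C(1)+\sum_{J_\lambda}\bar f_j\mu_j-f'Y(1)\ge w:=\sum_{J_\lambda}\bar f_j(\mu_j-Y_j(1)).$$
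Choose a binding resource $i$ and a full product $l$ with $A_{il}>0$. Then $C_i(0)\ge(C(1)-Az)_i^+$. For every $j$ we have $\mathbf Ez_j\le Y_j(1)+1+Kw$, and $z_j$ is independent of $P_l(1)$ when $j\ne l$. Jensen's inequality given $P_l(1)$ yields
$$\mathbf EC_i(0)\ge\mathbf E\big(A_{il}(\mu_l-P_l(1))-K(1+w)\big)^+\ge c\sqrt h-K(1+w).$$
So $\mathbf EW_1\ge\max\{w,\ c\sqrt h-K(1+w)\}$, which proves (a).

(b) Here $|z-Y(1)|\le1+|P(1)-\mu|$. Mark the first $z_j$ requests for each product $j$. A marked request can be refused only for lack of capacity.

Suppose resource $i$ causes such a refusal. At the first one, the preceding marked requests have total size above $C_i(1)-\max_jA_{ij}$ on that resource. The marked requests from then on therefore need at most $(Az-C(1))_i+\max_jA_{ij}$ units of it. Since $AY(1)\le C(1)$, we get $|z-Z[1]|\le K(1+|z-Y(1)|)$.

Finally, $Y(1)$ exhausts the binding resources and the quotas on $J_0$ are zero. So $W_1\le K(1+|P(1)-\mu|)$. ∎

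Since $k\ge h$, (4) and part (a) give $\mathrm{Reg}\ge\frac12\mathbf EW\ge c\sqrt h$ for large $h$. This is the lower bound of Theorem 3.

## EC.2. The Free Process

The *free process* ignores refusals caused by capacity. It starts at $X(N)=kx^*$ and follows
$$X(r-1)=X(r)-S(r)-\xi(r).$$
Here $S_j(r)=\min(P_j(r),Q_j(r))$ for $j\in J_y$, and the slack coordinates of $S(r)$ are zero. For $r\ge1$ put $u(r)=X(r)/r$, and define the *exit time*
$$T=\max\{r\ge1:u(r)\notin\mathcal B\}.$$
In periods $r>T$ the free process uses the quotas of the actual control. For DBLC-D, -R, and -U we continue it afterward, obtaining its quota by rounding the projection of $u_j(r)$ on $[0,\mu_j]$.

If $X(r)=\hat X(r)$ and both $u(r)$ and $u(r-1)$ lie in $\mathcal B$, then capacity suffices for all free sales of period $r$. By induction, $\hat X(r)=X(r)$ for all $r>T$. Moreover, no full product is refused and no product in $J_0$ is sold before time $T+1$. Note that $T<N$ and that $\{T=r\}\in\mathcal F_r$ for $r\ge1$.

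Define the drift and the noise by
$$\Delta(r)=u(r)-\mathbf E[S(r)\mid\mathcal F_r],\qquad\eta(r)=\mathbf E[S(r)\mid\mathcal F_r]-S(r)-\xi(r).$$
Then $u(r-1)=u(r)+(\Delta(r)+\eta(r))/(r-1)$. Hence $u=v+M$, where
$$M(r)=\sum_{s=r+1}^N\frac{\eta(s)}{s-1},\qquad v(N)=hx^*,\qquad v(r-1)=v(r)+\frac{\Delta(r)}{r-1}.\tag{6}$$
The process $M$ is a martingale as $r$ decreases.

In a slack coordinate, $\Delta=u$. For the three rounding rules, $\Delta_j=b_j(u_j)$ whenever $0\le u_j\le\mu_j$. For any conservative rule, Jensen's inequality gives
$$\Delta_j(r)\ge\varepsilon_j(u_j(r))>0\qquad(j\in J_y,\ r>T).\tag{7}$$

**Lemma 2.** *Consider DBLC-D, -R, or -U with $h\ge1$. There is a random variable $\Xi\ge1$, each of whose moments is bounded uniformly in $N$ and $h$, such that for all $1\le r\le N$,*
$$\Big|\sum_{s\le r}\eta(s)\Big|\le\Xi\sqrt h\,r^{2/3},\qquad|M(r)|\le\Xi\sqrt h\,r^{-1/3},\qquad\sum_{s\le r}\sum_jP_j(s)\le\Xi hr .$$
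*Furthermore,*
$$\mathrm{Reg}\le K\sqrt h+Kh\,\mathbf E[\Xi T].\tag{8}$$

*Proof.* The inequalities of Burkholder (1973) and Minkowski give $\|\sum D_s\|_\nu\le K_\nu(\sum\|D_s\|_\nu^2)^{1/2}$ for martingale differences $D_s$ and $\nu\ge2$.

The variable $S_j(s)$ differs from an $\mathcal F_s$-measurable number by at most $1+|P_j(s)-\mu_j|$. So $\|\eta(s)\|_\nu\le K_\nu\sqrt h$, and $H(r)=\sum_{s\le r}\eta(s)$ has $\|H(r)\|_\nu\le K_\nu\sqrt{hr}$. For $\nu>6$,
$$\mathbf E\max_r\Big(\frac{|H(r)|}{\sqrt h\,r^{2/3}}\Big)^\nu\le K_\nu\sum_{r\ge1}r^{-\nu/6}<\infty .$$
The same argument applies to centered demand. For $r<N$, summation by parts gives
$$M(r)=\frac{H(N)}{N-1}-\frac{H(r)}r+\sum_{s=r+1}^{N-1}\frac{H(s)}{s(s-1)} .$$
So we may take $\Xi$ to be a large constant times one plus the sum of the two normalized maxima.

On $\{T=0\}$ we have $W=W_1$, and Lemma 1(b) applies. On $\{T\ge1\}$, the binding capacities at time $T+1$ are at most $Kh(T+1)$, and the remaining demand is at most $\Xi h(T+1)$. Hence $W\le K\Xi hT$. Now use (4). ∎

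## EC.3. Lower Bounds in Theorems 1 and 2

Fix a conservative rule and $0<\delta\le\frac12h\min x^*$. Call a number $L$ a *lifetime bound* if, on every path and for every $r\ge1$,
$$u(s)\in\mathcal B\text{ and }|M(s)|\le\delta\text{ for all }s\ge r\quad\Longrightarrow\quad\log(N/r)\le L.$$

**Lemma 3.** *There is a constant $K_0$ with the following property. If $L$ is a lifetime bound and $Ne^{-L}\ge K_0(1+(h+h^2)/\delta^2)$, then $\mathbf EW\ge c\min(h,\sqrt h)Ne^{-L}$.*

*Proof.* Take $K_0\ge2$ and let $r^*=\lfloor Ne^{-L}/2\rfloor\ge Ne^{-L}/4$. Because $0\le S_j\le P_j$, we have $\mathbf E[|\eta(r)|^2\mid\mathcal F_r]\le K(h+h^2)$. For large $K_0$, Doob's inequality shows that with probability at least $1/2$,
$$|M(s)|\le\delta\quad\text{for all }s\ge\max(r^*,T).$$
On this event $T\ge r^*$, since $\log(N/r^*)>L$. All drifts are positive before the exit, so every coordinate of $u(T)$ is at least $h\min x^*-\delta>0$. Hence $X_j(T)\ge T\mu_j$ for some $j\in J_y$. Both the event and this $j$ are determined at time $T$.

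Apply (5) at $r=T+1$. Actual sales of $j$ in period $T+1$ are at most $S_j(T+1)$, so
$$KW\ge T\mu_j-Z_j[T]-\sum_{s\le T}\xi_j(s).\tag{9}$$
Every share of $j$ is at most $\mu_j$. By Jensen's inequality, the conditional mean of its sales in each later period is at most $g_j(\mu_j)$. Thus $K\,\mathbf E[W\mid\mathcal F_T]\ge r^*\varepsilon_j(\mu_j)$ on the event. ∎

For large $h$, $\delta\le1$, and any lifetime bound $L$, it follows that
$$\mathrm{Reg}\ge c\big(\sqrt h+\delta^2h^{-3}ke^{-L}\big).\tag{10}$$
If the hypothesis of Lemma 3 holds, this follows from that lemma and Lemma 1(a). If it fails, the second term is bounded by a constant and Lemma 1(a) suffices.

It remains to find lifetime bounds. Give the step from $r$ to $r-1$ the *duration* $\log(r/(r-1))$, which is at most $1/(r-1)\le1$. The durations from time $N$ to time $r$ add up to $\log(N/r)$.

While $u\in\mathcal B$ and $|M|\le\delta$, the coordinate $v_j$ increases and stays in $[hY_j,\mu_j+\delta]$. Equation (6) therefore gives the following rule.

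> (∗) If $\Delta_j\ge\beta>0$ whenever $v_j$ lies in an interval of length $\ell$, then the steps starting in that interval have total duration at most $\ell/\beta+1$.

**Theorem 1, part 1.** Take $\delta=\frac12h\min x^*$ and any $j\in J_y$. By (7), $\Delta_j\ge\frac12hY_je^{-\lambda_jh_1}$. The range of $v_j$ has length at most $Kh$, so (∗) gives a constant lifetime bound. After multiplication by $h$, the hypothesis of Lemma 3 requires only that $k$ exceed a constant. The lemma and (4) give $\mathrm{Reg}\ge ck$ for large $k$. ∎

**Theorem 1, lower bound in part 2.** Take $\delta=1$ and $j$ attaining $\theta$. By (7), (∗), and (3), a lifetime bound is
$$L=\frac{\mu_j+1}{\varepsilon_j(hY_j-1)}+1=e^{\theta h+O(\log h)}.$$
Insert it in (10). ∎

**Theorem 2, lower bound.** Take $j$ attaining $\kappa$ and $\delta=\varepsilon_j(hY_j-1)$. For large $h$, (3) gives $e^{-Kh}\le\delta\le1/4$. By (7), $\Delta_j\ge\delta$ throughout. So for each integer $m$, the steps starting with $v_j\in[m-\delta,m+\delta)$ have total duration at most 3.

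When $v_j\in[m+\delta,m+1-\delta)$, we have $\lfloor u_j\rfloor=m$. Then (1) gives
$$\Delta_j\ge w:=v_j-\delta-m+\varepsilon_j(m)\in\big[\varepsilon_j(m),\,1+\varepsilon_j(m)\big).$$
By (6), each such step multiplies $w$ by at least $r/(r-1)$. These steps therefore have total duration at most $\log(1+1/\varepsilon_j(m))+1$.

Summing over $m$ and using (3), we obtain the lifetime bound
$$L=\sum_{m=\lfloor hY_j\rfloor}^{\lfloor\mu_j\rfloor}\mu_jI(m/\mu_j)+O(h\log h)=\kappa h^2+O(h\log h).$$
Insert it in (10). ∎

## EC.4. Upper Bounds in Theorems 1–3

Fix $a>0$ such that $4a<\min x^*$ and $4a<\lambda_j-Y_j$ for all $j\in J_y$. We will decrease $a$ depending on $\gamma$, and we take $h$ large depending on $a$.

The exit time $T$ is the maximum, over the inequalities defining $\mathcal B$, of the largest $r\ge1$ at which that inequality fails. We bound each of these times and use (8).

Call a random time $\tau$ *negligible* if $\tau\le K\Xi^3h^3\,\mathbf 1\{\Xi>h^{1/4}\}$. Such a time contributes only $h\,\mathbf E[\Xi\tau]\le K\,\mathbf E\Xi^{20}\le K$ to (8). By Lemma 2,
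$$T_M=\max\{r\ge1:|M(r)|\ge ah\}$$
is negligible.

Suppose a coordinate has nonnegative drift whenever it is positive. Then by (6) it stays positive at all times $r>T_M$. This disposes of the slack coordinates under all three rules, and of the inequalities $u_j>0$ under DBLC-D and DBLC-R.

Now fix $j\in J_y$, drop its subscript, and define
$$T^\uparrow(\ell)=\max\{r\ge1:u(r)\ge\ell\},\qquad T^\downarrow(\ell)=\max\{r\ge1:u(r)\le\ell\}.$$
It remains to bound $T^\uparrow(\mu)$ for all three rules, and $T^\downarrow(0)$ for DBLC-U.

**Theorem 1, upper bound.** Let $\beta=\varepsilon(hY+2ah)$. By (3), $\beta\le e^{-(\theta-\gamma/2)h}$ if $a$ is small. If $r>T_M$ and $v(r)\le hY+ah$, then $0<u(r)<hY+2ah<\mu$, and so $\Delta(r)\le\beta$.

By induction in (6), these inequalities hold at every $r>T_M$ with $\beta(1+\log(N/r))\le ah$. Hence $T^\uparrow(\mu)\le T_M+Ne^{1-ah/\beta}$, and (8) gives the claim. ∎

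For the deterministic rules we follow the share from one integer to the next. Put $\Psi=((4+\lambda)\Xi h)^3\ge1$. By (3), there are constants $c_1,K_1>0$ such that
$$e^{-K_1h}\le\varepsilon(x)\le e^{-c_1h}\le\tfrac12\qquad(ah\le x\le\mu-ah).\tag{11}$$

**Lemma 4.** *Let $m$ be an integer with $ah\le m\le\mu-ah-1$.*

*(a) Under DBLC-D, if $m\ge hY$, then $T^\uparrow(m+1)\le\varepsilon(m)T^\uparrow(m)+\Psi^{1/3}T^\uparrow(m)^{2/3}$.*

*(b) Under DBLC-U, if $m\ge hY$, then $T^\uparrow(m+1)\le8\Psi$.*

*(c) Under DBLC-U, if $m\le hY$, then $T^\downarrow(m-1)\le\min\{\Psi\varepsilon(m)^{-3},\ \Psi^{1/3}T^\downarrow(m)^{2/3}\}$.*

*Proof.* Let $\sigma=1$ in (a) and (b), and $\sigma=-1$ in (c). Let $t$ be the time to be bounded, and assume $t\ge1$. Let $s$ be the smallest index above $t$ with $\sigma(u(s)-m)\le0$. It exists because $u(N)=hY$.

For $t<r<s$, the value $u(r)$ lies strictly between $m$ and $m+\sigma$. The quota is therefore a constant $q$, equal to $m$ in (a) and (c) and to $m+1$ in (b).

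The process $V(r)=\sigma(X(r)-mr)$ has $V(s)\le0$ and $V(t)\ge t$. Its increments are
$$V(r-1)-V(r)=\sigma\big(m-\mathbf E[S(r)\mid\mathcal F_r]+\eta(r)\big).$$
Sum them over $t<r\le s$. The predictable part at $r=s$ is at most $\mu$. By Lemma 2, the noise contributes at most $2\Xi\sqrt h\,s^{2/3}\le4\Xi h(s-1)^{2/3}$. Hence
$$t\le\sigma(m-g(q))(s-t-1)+\Psi^{1/3}(s-1)^{2/3}.\tag{12}$$

In (a), the coefficient $\sigma(m-g(q))$ is $\varepsilon(m)$, and $s-1\le T^\uparrow(m)$.

In (b), the coefficient is $\varepsilon(m+1)-1\le-\frac12$. Then (12) gives $\frac12(s-1)\le\Psi^{1/3}(s-1)^{2/3}$, so $t\le s-1\le8\Psi$.

In (c), the coefficient is $-\varepsilon(m)$. Then (12) gives $\varepsilon(m)(s-1)\le\Psi^{1/3}(s-1)^{2/3}$, which yields the first bound. The second follows from (12) and $s-1\le T^\downarrow(m)$. ∎

**Lemma 5.** *If $hY<\ell\le\mu-ah$ and $T^\uparrow(\ell)\le K\Psi$ on every path, then $T^\uparrow(\mu)$ is negligible. If $ah\le\ell<hY$ and $T^\downarrow(\ell)\le K\Psi$ on every path, then $T^\downarrow(0)$ is negligible.*

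*Proof.* Let $t=T^\uparrow(\mu)\le K\Psi$. Suppose that $\Xi\le h^{1/4}$ and $t\ge1$. Then $s=T^\uparrow(\ell)+1\le h^4$ and $u(s)<\ell$. Whenever $u\le\mu$, we have $\Delta\le1+\sqrt\mu$. So (6) and Lemma 2 give
$$ah\le u(t)-u(s)\le(1+\sqrt\mu)(1+4\log h)+2h^{3/4},$$
which is false for large $h$. The second statement is proved in the same way, using $\Delta\ge-1$ whenever $u\ge0$. ∎

**Theorem 2, upper bound.** Let $m_0=\lceil hY\rceil$, $m_1=\lfloor\mu-3ah\rfloor$, and $m_2=\lfloor\mu-2ah\rfloor$. Define a deterministic sequence by
$$z_{m_0}=N,\qquad z_{m+1}=2\max\{\varepsilon(m)z_m,\ z_m^{2/3}\}.$$
Then $z_m\ge1$, and Lemma 4(a) gives $T^\uparrow(m)\le\Psi z_m$ for $m_0\le m\le m_2$.

Put $\bar z=e^{3K_1h}\ge8$. By (11), $z_m\le\bar z$ implies $z_{m+1}\le\bar z$, while $z_m>\bar z$ implies $z_{m+1}=2\varepsilon(m)z_m$. There are two cases.

*Case 1: $z_{m_1}>\bar z$.* All earlier terms then exceed $\bar z$. By (3), for small $a$,
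$$z_{m_1}=N\prod_{m=m_0}^{m_1-1}2\varepsilon(m)=N\exp\Big(-\mu^2\int_\rho^{1-3a/\lambda}I(x)\,dx+O(h\log h)\Big)\le Ne^{-(\kappa-\gamma/2)h^2}.$$
Since $T^\uparrow(\mu)\le\Psi z_{m_1}$, we get
$$h\,\mathbf E[\Xi T^\uparrow(\mu)]\le Kh^3ke^{-(\kappa-\gamma/2)h^2}\le Kke^{-(\kappa-\gamma)h^2}.$$

*Case 2: $z_{m_1}\le\bar z$.* Let $\alpha=c_1/(3K_1)\le1/3$. For $m_1\le m<m_2$ we have $\varepsilon(m)\le\bar z^{-\alpha}\le z_m^{-\alpha}$, so $z_{m+1}\le2z_m^{1-\alpha}$. Therefore
$$\log z_{m_2}\le(1-\alpha)^{ah-1}\,3K_1h+\frac{\log2}\alpha\le K .$$
By Lemma 5, $T^\uparrow(\mu)$ is negligible.

In both cases (8) gives the claimed bound. ∎

**Theorem 3, upper bound.** Lemma 4(b) with $m=\lceil hY\rceil$ and Lemma 5 show that $T^\uparrow(\mu)$ is negligible.

Now let $m=\lfloor hY\rfloor$. The first bound in Lemma 4(c) gives $T^\downarrow(m-1)\le\Psi e^{3K_1h}$. Applying the second bound $\lceil ah\rceil$ times gives
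$$T^\downarrow(m-1-\lceil ah\rceil)\le\Psi\exp\big(3K_1h(2/3)^{ah}\big)\le K\Psi .$$
By Lemma 5, $T^\downarrow(0)$ is negligible as well. Hence (8) gives $\mathrm{Reg}\le K\sqrt h$. ∎

## EC.5. Proofs of Corollary 1 and Remark 1

**Corollary 1.** For DBLC-D, take $\gamma=\kappa/2$. Suppose $h^2\le(\log k)/(3\kappa)$. Then the regret is at least $c\sqrt k$, by Theorem 2 if $h\ge h_0$ and by Theorem 1, part 1, otherwise. For larger $h$, the regret is at least $c\sqrt h\ge c(\log k)^{1/4}$. This order is attained at $N=\lfloor k/\sqrt{2(\log k)/\kappa}\rfloor$.

For conservative rules, take $\gamma=\theta/2$ and split at $h=(\log\log k)/(3\theta)$. Below this value the regret is at least $cke^{-\sqrt{\log k}}$, and above it at least $c\sqrt{\log\log k}$. DBLC-R attains the latter order at $N=\lfloor k\theta/(2\log\log k)\rfloor$.

For DBLC-U, take $N=\lfloor k/h_0\rfloor$. ∎

**Remark 1.** The two readings agree whenever $\hat X(r)/r\in\mathcal B$. So the free process and the upper bounds are unchanged. Lemma 1(a) holds after setting $z_j=P_j(1)$ also for products without a quota, because these have $Y_j(1)=\mu_j$.

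Only the step after (9) changes. Use $Z_j[T]\le\sum_{s\le T}P_j(s)$ and $W\ge0$, and apply Jensen's inequality given the demand for $j$. This yields
$$K\,\mathbf E[W\mid\mathcal F_T]\ge\mathbf E\Big[\Big(T\mu_j-\sum_{s\le T}P_j(s)\Big)^+\,\Big|\,\mathcal F_T\Big]\ge c\sqrt{hr^*},$$
since $hr^*\ge1$ in each application. Lemma 3 then concludes that $\mathbf EW\ge c\sqrt{ke^{-L}}$, and the remaining arguments apply as before. ∎

## EC.6. Proof of Theorem 4

Since $h$ is fixed, we change the unit of time so that $h=1$. This leaves $\mu$, $x_0$, and $N$ unchanged.

The event $\mathcal E=\{\Xi\le N^{1/12}\}$ has probability tending to one. On $\mathcal E$, we have $|M(r)|\le N^{-1/12}$ for $r\ge\sqrt N$, and all partial sums of $\eta$ are $O(N^{3/4})$.

**Part 1.** The fractional product has the lowest price per unit of capacity. Its share is therefore, in every state, the projection of $\hat X(r)/r$ on $[0,\mu]$. So the actual and free processes can be coupled to agree until capacity first causes a refusal.

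If $X(0)\ge0$, no such refusal occurs and $W=fX(0)$. Otherwise, less than $\max_jA_j$ units remain at the first refusal. The free consumption from then on, which includes all later requests for full products, is at most $K(1+X(0)^-)$. In both cases
$$|W-fX(0)^+|\le K(1+X(0)^-).$$
The variables $X(0)/N$ are bounded in $L^2$. By (4), it suffices to show that $X(0)/N\to b(\mu)e^{-\Phi(\mu)}$ in probability, where $\Phi(x)=\int_{x_0}^xdy/b(y)$.

Extend $b$ by $b(x)=b(\mu)+x-\mu$ for $x\ge\mu$. Then $\Delta=b(u)$ for all $u\ge0$. In each case of part 1, $b$ is piecewise linear with finitely many jumps, and it is bounded away from zero on $[x_0-\delta,\infty)$ for some $\delta>0$. For DBLC-U this uses $x_0>g(m^*)$ and $\varepsilon(m^*+1)>1$.

Fix $x_1>\mu$ and work on $\mathcal E$. By (6), $v$ increases at all times $r\ge\sqrt N$. It first reaches $x_1$ at a time $t\ge cN$, by steps of size $O(1/N)$.

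Each of these steps raises $\Phi(v)$ by $1+o(1)$ times its duration, unless $v$ is within $2N^{-1/12}$ of a jump of $b$. The exceptional steps have total duration $o(1)$ and change $\Phi(v)$ by $o(1)$, because $b$ is bounded below. Hence $t/N\to e^{-\Phi(x_1)}$ and $u(t)\to x_1$.

For $\sqrt N\le r\le t$ we have $u(r)>\mu$, so $\mathbf E[S(r)\mid\mathcal F_r]=\mu-b(\mu)$. Therefore
$$\frac{X(0)}N=\frac tN\big(x_1-\mu+b(\mu)\big)+o(1)\to b(x_1)e^{-\Phi(x_1)}=b(\mu)e^{-\Phi(\mu)} .$$

**Part 2.** Choose closed intervals of positive length
$$\mathcal I_-\subset\big(g(1),\min(1,x_0)\big),\qquad\mathcal I_+\subset\big(\max(m^*-1,x_0),\,g(m^*)\big).$$
Both lie in $(0,\mu)$. By (1), $b>0$ on $\mathcal I_-$ and $b<0$ on $\mathcal I_+$.

Suppose $T\ge1$ and $u(T)\ge\mu$. Then there are $s>t\ge T$ with $u(s)\le\min\mathcal I_+$, $u(t)\ge\max\mathcal I_+$, and $u(r)\in\mathcal I_+$ for $t<r<s$. By (6),
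$$\mathrm{length}(\mathcal I_+)\le\frac K{s-1}+|M(s)|+|M(t)|\le K\Xi T^{-1/3}.$$
If $u(T)\le0$, the same argument applies to $\mathcal I_-$. So $T\le K\Xi^3$, and (8) gives bounded regret.

**Part 3.** Choose $\delta>0$ with $x_0+\delta<g(1)$. Then $b(x)=x-g(1)\le-c$ on $(0,x_0+\delta]$. On $\mathcal E$, induction in (6) gives
$$v(r)\le x_0-c\log(N/r)\quad\text{and}\quad u(r)\le x_0+\delta\qquad\text{for }r\ge\max(T,\sqrt N).$$
So, with probability tending to one, $T\ge cN$, $X(T)\le0$, and the quota in period $T+1$ is 1. These conditions are determined at time $T$.

When they hold, (5) at $r=T+1$ gives
$$KW\ge\sum_{s\le T+1}\xi(s)-X(T+1)\ge\sum_{s\le T}\xi(s)-1 .$$
Given $\mathcal F_T$, the last sum has $T$ i.i.d. centered terms. Their variance is positive by Assumption 2. Since $W\ge0$, the central limit theorem gives $\mathbf EW\ge c\sqrt N$ for large $N$, and (4) completes the proof. ∎
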